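# Lattice-Positive Kernels on Directed Networks: Composition, Maximality and Passage Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov kernel is lattice-positive if its conditional distribution function is multivariate totally positive of order two ($\mathrm{MTP}_2$) jointly in the input and the threshold. We ask whether this property passes from the local conditional laws of a directed acyclic network to the whole network. We prove that it does, for every graph and without densities, although lattice-positive kernels are not closed under composition in general. We then determine exactly which kernels can precede an arbitrary lattice-positive kernel without destroying the property. They form a maximal composition-closed class. Conditioning on lower orthants decides membership when the output has at most two coordinates, but not when it has three. As applications, last passage times, the KPZ fixed point, and the Laplace transforms of directed polymers and of the stochastic heat equation satisfy $\mathrm{MTP}_2$ inequalities in space and time. Passage times also remain associated after conditioning on lower-tail events.

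## 1. Introduction

Total positivity of a density suits undirected graphical models, because a product of $\mathrm{MTP}_2$ factors is $\mathrm{MTP}_2$ [10, 16]. It suits directed models poorly, because the causes of an observed effect compete. If $X_1,X_2$ are independent fair bits and $X_3=X_1\vee X_2$, the mass function of $(X_1,X_2,X_3)$ is already not $\mathrm{MTP}_2$.

A weaker, conditional form of total positivity was introduced by Fuchs and Wang [12], following the bivariate work of Fuchs and Tschimpke [11]. Pramanik [22] gave it a density-free formulation, $\mathrm{cmMTP}_2$, and defined two classes of kernels. The class $\mathcal K_{\mathrm{LTP}_2}$ imposes a lattice inequality on lower orthants, and $\mathcal K_{\mathrm{mLTP}_2}$ imposes it on all sets. He showed that a kernel of the second class followed by one of the first lies in the first. However, in an $\mathrm{mLTP}_2$ kernel two inputs cannot both influence the same exceedance probability (Remark 2.1). Inputs can therefore merge only in the last step. We ask whether lattice positivity survives when inputs merge at every vertex of an arbitrary directed acyclic graph.

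The closest earlier results concern binary variables. Belitsky, Ferrari, Konno and Liggett [3], van den Berg and Kahn [5], and van den Berg, Häggström and Kahn [4] proved lattice inequalities for non-connection probabilities in percolation. The last paper also proves association given non-connection. Liggett [18] showed that spin systems with constant death rates and increasing submodular birth rates preserve association under all decreasing $\mathrm{MTP}_2$ tilts. We take the use of these tilts from his paper. For real variables, Joag-Dev, Kochar and Proschan [14] proved a composition theorem with a single input and a single intermediate variable.

The first result is an affirmative answer to the question above. If the kernel at each real-valued vertex is lattice-positive, then the kernel of the whole network satisfies the four-functions inequality for all non-increasing functions (Theorem 2.1). In particular it is lattice-positive, and the network is $\mathrm{cmMTP}_2$ given totally positive inputs.

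The second result identifies the kernels $K$ for which $KH$ is lattice-positive whenever $H$ is (Theorem 3.1). This gives the weakest possible hypothesis on the first kernel in [22, Theorem 4.1]. It also supplies a maximal kernel class for vector-valued intermediate blocks, as asked for in [22, Section 6]. Theorem 3.2 determines the output dimensions in which an orthant criterion suffices.

The third result concerns random growth. Harris's inequality shows that last passage times are associated. We show that their joint distribution function is $\mathrm{MTP}_2$, jointly with the initial data, and that they stay associated given upper bounds on any of them. These properties pass to the KPZ fixed point with general initial data and at several times. A variant of the argument treats positive temperature. We have not found these statements in the literature.

Section 2 proves the network theorem, Section 3 studies the maximal class, and Section 4 contains the applications. Section 5 lists what remains open.

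## 2. Conditional total positivity for directed networks

This section fixes notation, proves a four-functions inequality for a single vertex, and propagates it through the graph.

### 2.1. Preliminaries and lattice-positive kernels

All index sets are finite. Order, $\wedge$ and $\vee$ are coordinatewise. A function $h\ge0$ is $\mathrm{MTP}_2$ if $h(y)h(y')\le h(y\wedge y')h(y\vee y')$. For sets, $E\wedge F=\{y\wedge y':y\in E,\ y'\in F\}$, and $E\vee F$ is defined likewise. Borel sets $E,F$ are *admissible* if these two sets are Borel. Write $L_t=\{y:y\le t\}$.

Let $K$ be a Markov kernel from $\mathbb R^A$ to $\mathbb R^B$, and write $Kf(x)=\int f(y)K(x,dy)$. We allow $A=\varnothing$, in which case $K$ is a probability law. Consider the inequality
$$K(x,E)\,K(x',F)\le K(x\wedge x',E\wedge F)\,K(x\vee x',E\vee F),\qquad x,x'\in\mathbb R^A. \tag{1}$$

**Definition 2.1** ([22]). The kernel $K$ is *lattice-positive*, written $K\in\mathcal K_{\mathrm{LTP}_2}(A,B)$, if (1) holds for all $E=L_s$ and $F=L_t$. It lies in $\mathcal K_{\mathrm{mLTP}_2}(A,B)$ if (1) holds for all admissible $E,F$. A probability law with the latter property is called $\mathrm{mMTP}_2$. A random vector is $\mathrm{cmMTP}_2(X_B\mid X_A)$ if the function $\mu(E,s)=\mathbb P(X_A\in E,X_B\le s)$ satisfies
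$$\mu(E,s)\,\mu(F,t)\le\mu(E\wedge F,s\wedge t)\,\mu(E\vee F,s\vee t) \tag{2}$$
for all admissible $E,F$ and all $s,t$.

A *lower orthant* is a product of lower rays, each open, closed or equal to $\mathbb R$. By continuity from below, a lattice-positive kernel satisfies (1) for all lower orthants. Taking $F=\mathbb R^B$ shows that $K(x,L_t)$ is non-increasing in $x$.

A law is *associated* if any two bounded non-decreasing Borel functions have non-negative covariance. We use the following standard facts.

* **(F1)** Let $\sigma$ be a product of $\sigma$-finite measures on $\mathbb R$. If non-negative Borel functions satisfy
$$f_1(y)f_2(y')\le f_3(y\wedge y')f_4(y\vee y')\quad\text{for all }y,y', \tag{3}$$
then $\int f_1\,d\sigma\int f_2\,d\sigma\le\int f_3\,d\sigma\int f_4\,d\sigma$. This is the four-functions theorem [1], [16, Theorem 2.1].
* **(F2)** A strictly positive function on a product of subsets of $\mathbb R$ is $\mathrm{MTP}_2$ if it is so in each pair of variables with the others fixed [16, Proposition 2.1].
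* **(F3)** Association and the stochastic order $\le_{st}$ can be tested on bounded continuous non-decreasing functions [9, 20].

A *rounding* is a map $\pi=(\pi_i)$ in which each $\pi_i$ sends every interval of a finite partition of $\mathbb R$ to a point of that interval. It preserves $\wedge$ and $\vee$. Its range is a *grid*, that is, a finite product set, and its fibres are its *cells*. A *step function* is a function of a rounding. By bounded convergence, non-decreasing step functions also suffice in (F3).

Let $\mathcal D(B)$ be the set of bounded non-increasing $\mathrm{MTP}_2$ functions on $\mathbb R^B$.

**Lemma 2.1.** *Every $h\in\mathcal D(B)$ is supermodular. For every $\varepsilon>0$ there is a rounding on whose cells $h$ oscillates by at most $\varepsilon$. In particular, $h$ is Borel.*

*Proof.* Let $a=h(y)$, $b=h(y')$ and $m=h(y\wedge y')\ge a\vee b$. If $m>0$, then $h(y\vee y')\ge ab/m\ge a+b-m$. If $m=0$, all four values vanish. This proves supermodularity.

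Single out coordinate $i$ and let $w$ denote the others. For $s<s'$, the difference $h(s,w)-h(s',w)\ge 0$ is non-increasing in $w$. It is therefore at most $m_i(s)-m_i(s')$, where $m_i(s)$ is the limit of $h(s,w)$ as all coordinates of $w$ tend to $-\infty$. The function $m_i$ is bounded and monotone, so $\mathbb R$ splits into finitely many intervals on which it varies by at most $\varepsilon/|B|$. Use these partitions and change one coordinate at a time. ∎

**Remark 2.1.** Let $K\in\mathcal K_{\mathrm{mLTP}_2}$ and $p(x)=K(x,\{y:y_j>t\})$. Both $p$ and $1-p$ are monotone and $\mathrm{MTP}_2$, hence supermodular by Lemma 2.1 and its mirror image. Thus $p(x)+p(x')=p(x\wedge x')+p(x\vee x')$. Substituting into the $\mathrm{MTP}_2$ inequality for $p$ gives
$$\bigl(p(x)-p(x\wedge x')\bigr)\bigl(p(x')-p(x\wedge x')\bigr)=0 .$$
So from any starting point there is at most one input coordinate whose increase changes $p$. Even the kernel $x\mapsto\delta_{x_1\vee x_2}$ is excluded.

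The next proposition translates between kernels and joint laws. Its forward direction is the argument of [22, Theorem 4.1(ii)], with the reduction to (F1) written out.

**Proposition 2.1.** *A kernel $K$ is lattice-positive if and only if the law $\lambda(dx)K(x,dy)$ is $\mathrm{cmMTP}_2(X_B\mid X_A)$ for every $\mathrm{mMTP}_2$ law $\lambda$.*

*Proof.* Let $K$ be lattice-positive, so that $k_t=K(\cdot,L_t)\in\mathcal D(A)$. By inner regularity it suffices to prove (2) for compact $E,F$. Fix a cube containing them. Choose a rounding $\pi$ such that $k_s,k_t,k_{s\wedge t},k_{s\vee t}$ oscillate by at most $\varepsilon$ on each cell, and such that cells meeting the cube have diameter at most $\varepsilon$.

The meet and join of two cells are cells, so $w(c)=\lambda(\pi^{-1}c)$ is $\mathrm{MTP}_2$ on the grid. Apply (F1) with counting measure to
$$wk_s\mathbf 1_{\pi E},\quad wk_t\mathbf 1_{\pi F},\quad wk_{s\wedge t}\mathbf 1_{\pi(E\wedge F)},\quad wk_{s\vee t}\mathbf 1_{\pi(E\vee F)} .$$
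For a compact subset $G$ of the cube, $\pi^{-1}\pi G$ lies between $G$ and its closed $\varepsilon$-neighbourhood. Hence the four sums converge to the four terms of (2) as $\varepsilon\to0$.

Conversely, the uniform law on $\{x,x',x\wedge x',x\vee x'\}$ is $\mathrm{mMTP}_2$ by (F1). Take $E=\{x\}$ and $F=\{x'\}$ in (2). ∎

### 2.2. A four-functions inequality for networks

We begin with one output. The proof uses the representation of the reversed hazard rate order by maxima of independent variables (see Keilson and Sumita [17]), for two inputs at once.

**Lemma 2.2 (One vertex).** *Let $K$ be a lattice-positive kernel from $\mathbb R^A$ to $\mathbb R$. If bounded non-increasing functions $f_1,\dots,f_4\ge0$ on $\mathbb R$ satisfy (3), then*
$$Kf_1(x)\,Kf_2(x')\le Kf_3(x\wedge x')\,Kf_4(x\vee x'),\qquad x,x'\in\mathbb R^A. \tag{4}$$

*Proof.* Let $F_1,F_2,F_3,F_4$ be the distribution functions of $K$ at $x$, $x'$, $x\wedge x'$ and $x\vee x'$. Lattice positivity gives $F_1F_2\le F_3F_4$. For $i=1,2$ it also gives $F_i\le F_3$ and
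$$F_i(s)F_3(t)\le F_3(s)F_i(t),\qquad s\le t .$$
Thus $G_i=F_i/F_3$ is non-decreasing and right-continuous on the ray $\{F_3>0\}$, and tends to $1$ at $+\infty$. If the ray has a finite endpoint, define $G_i$ there by right-continuity and put $G_i=0$ to its left. Then $G_i$ is the distribution function of a law on $[-\infty,\infty)$, and
$$F_1=F_3G_1,\qquad F_2=F_3G_2,\qquad F_4\ge F_3G_1G_2 . \tag{5}$$

Let $\xi_0,\xi_1,\xi_2$ be independent with distribution functions $F_3,G_1,G_2$. Fix $a,b\in[-\infty,\infty)$. By (3) and the monotonicity of $f_3$,
$$f_1(s\vee a)\,f_2(s'\vee b)\le f_3(s\wedge s')\,f_4(s\vee s'\vee a\vee b),\qquad s,s'\in\mathbb R .$$
Applying (F1) to the law of $\xi_0$ gives
$$\mathbb Ef_1(\xi_0\vee a)\;\mathbb Ef_2(\xi_0\vee b)\le\mathbb Ef_3(\xi_0)\;\mathbb Ef_4(\xi_0\vee a\vee b).$$
Integrate $(a,b)$ against the law of $(\xi_1,\xi_2)$. By (5), the left side becomes $Kf_1(x)Kf_2(x')$. Again by (5), $\xi_0\vee\xi_1\vee\xi_2$ is stochastically larger than $K(x\vee x',\cdot)$. Since $f_4$ is non-increasing, $\mathbb Ef_4(\xi_0\vee\xi_1\vee\xi_2)\le Kf_4(x\vee x')$. ∎

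**Definition 2.2.** A *lattice-positive network* consists of a directed acyclic graph on $A\,\dot\cup\,B$ with no edge into $A$, together with a lattice-positive kernel $K_v$ from $\mathbb R^{\mathrm{pa}(v)}$ to $\mathbb R$ for each $v\in B$. Here $\mathrm{pa}(v)$ is the set of parents of $v$. The *kernel of the network* is
$$K(x_A,dx_B)=\prod_{v\in B}K_v(x_{\mathrm{pa}(v)},dx_v).$$

A vertex of $B$ without parents may have any law.

**Theorem 2.1 (Networks).** *The kernel $K$ of a lattice-positive network has the following properties.*

1. *Inequality (4) holds for all bounded non-increasing Borel functions $f_1,\dots,f_4\ge0$ on $\mathbb R^B$ that satisfy (3).*
2. *Inequality (1) holds for all admissible lower sets $E,F$. In particular, $K$ is lattice-positive.*
3. *If the input $X_A$ is $\mathrm{mMTP}_2$, then $\mathrm{cmMTP}_2(X_B\mid X_A)$ holds.*

*Proof.* We prove part 1 by induction on $|B|$, the case $B=\varnothing$ being trivial. Put $(x^1,x^2,x^3,x^4)=(x,x',x\wedge x',x\vee x')$. Choose $v\in B$ without children. Regard $K_v$ as a kernel depending on all the other vertices; it is still lattice-positive. For $w\in\mathbb R^{B\setminus\{v\}}$ define
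$$g_i(w)=\int f_i(w,s)\,K_v\bigl((x^i,w),ds\bigr).$$
Each $g_i$ is non-increasing, because $f_i$ is non-increasing and $K_v$ is stochastically non-decreasing in its input.

Apply Lemma 2.2 at the inputs $(x,w)$ and $(x',w')$ to the functions $f_1(w,\cdot)$, $f_2(w',\cdot)$, $f_3(w\wedge w',\cdot)$ and $f_4(w\vee w',\cdot)$. It shows that $g_1,\dots,g_4$ satisfy (3). If $K'$ is the kernel of the network without $v$, then $Kf_i(x^i)=K'g_i(x^i)$, and the induction hypothesis gives (4).

If $E,F$ are lower sets, then so are $E\wedge F$ and $E\vee F$. Their indicators give part 2. Part 3 follows from Proposition 2.1. ∎

**Example 2.1.** The following vertices may be combined freely.

(i) Let $K_v(x,L_t)=F(t)^{\varphi(x)}$, where $F$ is a distribution function and $\varphi>0$ is Borel, non-decreasing and submodular. The lattice inequality at $(x,s),(x',t)$ with $s\le t$ is trivial if $F(s)=0$. Otherwise, with $a=-\log F$, it reads
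$$a(t)\bigl(\varphi(x\vee x')-\varphi(x')\bigr)\le a(s)\bigl(\varphi(x)-\varphi(x\wedge x')\bigr),$$
which holds factor by factor. Noisy-OR gates with a leak are of this form.

(ii) Let $X_v=\omega+\max_{u\in\mathrm{pa}(v)}X_u$, where $\omega$ is independent noise with distribution function $G$. It is classical that $(m,t)\mapsto G(t-m)$ is $\mathrm{MTP}_2$ exactly when $G$ is log-concave. In that case $G(t-\max x)$ is $\mathrm{MTP}_2$ too, because $\max(x\vee x')=\max x\vee\max x'$ and $\max(x\wedge x')\le\max x\wedge\max x'$. Constant, exponential, Gaussian and Gumbel noise all qualify. On the logarithmic scale this covers the max-linear models of Gissibl and Klüppelberg [13].

## 3. Characterizations of the maximal kernel class

Theorem 2.1 fails if a vertex may have two output coordinates (Example 3.1). This section finds the correct hypothesis for vector outputs.

### 3.1. Definition and closure properties

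Let $\mathcal D(B,C)$ be the set of bounded $\mathrm{MTP}_2$ functions $h(y,z)$ on $\mathbb R^B\times\mathbb R^C$ that are non-increasing in $y$.

**Definition 3.1.** A kernel $K$ is *downward lattice-positive*, written $K\in\mathcal K_\downarrow(A,B)$, if
$$Kh(x,z)=\int h(y,z)\,K(x,dy)$$
is $\mathrm{MTP}_2$ for every $C$ and every $h\in\mathcal D(B,C)$.

Each instance of this inequality involves only a finite grid of values of $z$. The next lemma therefore reduces the definition to strictly positive step functions.

**Lemma 3.1.** *Let $h\in\mathcal D(B,C)$ and let $\Lambda\subset\mathbb R^C$ be a grid. On $\mathbb R^B\times\Lambda$, the function $h$ is a uniform limit of functions $h'(\pi(y),z)$. Here $\pi$ is a rounding onto a grid $\Gamma$, and $h'$ is strictly positive and $\mathrm{MTP}_2$ on $\Gamma\times\Lambda$ and non-increasing in its first argument. The cells of $\pi$ may be required to refine those of any given rounding.*

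*Proof.* By Lemma 2.1, choose $\pi$ so that $h(\pi(y),z)$ is uniformly close to $h$. If $h$ vanishes on $\Gamma\times\Lambda$, let $h'$ be a small constant. Otherwise, label each axis of $\Gamma\times\Lambda$ by consecutive integers and, for $0<\eta<1$, put
$$h'(w)=\max_{u\in\Gamma\times\Lambda}h(u)\,\eta^{\|w-u\|_1}.$$
Then $h'>0$, and $h'\to h$ on the grid as $\eta\to0$. The expression being maximized is $\mathrm{MTP}_2$ in $(w,u)$. Taking the meet and join of two maximizers shows that $h'$ is $\mathrm{MTP}_2$.

Finally, let $i\in B$ and let $u$ be a maximizer for $w+e_i$. If $u_i\le w_i$, use $u$ as a competitor for $w$. Otherwise use $u-e_i$. In both cases $h'(w)\ge h'(w+e_i)$. ∎

Rounding $z$ extends these approximants to members of $\mathcal D(B,C)$.

**Proposition 3.1.**

1. *$\mathcal K_{\mathrm{mLTP}_2}\subseteq\mathcal K_\downarrow\subseteq\mathcal K_{\mathrm{LTP}_2}$, and $\mathcal K_\downarrow$ contains the kernel of every lattice-positive network.*
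2. *$\mathcal K_\downarrow$ is closed under composition. If $K\in\mathcal K_\downarrow$, then $x\mapsto\delta_x\otimes K(x,\cdot)$ is in $\mathcal K_\downarrow$.*
3. *If $K_n\in\mathcal K_\downarrow(A,B)$ and $K_n(x,\cdot)\Rightarrow K(x,\cdot)$ for every $x$, then $K\in\mathcal K_\downarrow(A,B)$.*

*Proof.* For part 1, let $K\in\mathcal K_{\mathrm{mLTP}_2}$ and take $h',\pi$ as in Lemma 3.1. Then $K(x,\pi^{-1}c)\,h'(c,z)$ is $\mathrm{MTP}_2$ in $(x,c,z)$, and (F1) allows us to sum over $c$. The second inclusion follows by taking $h(y,z)=\mathbf 1\{y\le z\}$. For networks, apply Theorem 2.1 to the sections of $h$ at $z,z',z\wedge z',z\vee z'$.

For part 2, let $K\in\mathcal K_\downarrow$ and $f\in\mathcal D(B)$ with $f\le1$. The function of $(y,z)\in\mathbb R^B\times\mathbb R$ that equals $f(y)$ for $z\le0$ and $1$ for $z>0$ is $\mathrm{MTP}_2$ and non-increasing in $y$. Definition 3.1 applied to it gives $Kf(x)\le Kf(x\wedge x')$. Hence $K$ maps $\mathcal D(B,C)$ into $\mathcal D(A,C)$, which proves closure under composition. Next, for $h\in\mathcal D(A\cup B,C)$, the function $\int h(\tilde x,y,z)K(x,dy)$ is $\mathrm{MTP}_2$ in $(x,\tilde x,z)$. Restrict it to the sublattice $\tilde x=x$.

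For part 3, fix $x,x'$ and an approximant $h'(\pi(y),z)$. After labelling the grid by integers, each $\pi_i$ is a finite sum of indicators of upper rays. Suppose first that no endpoint of these rays is an atom of a marginal of the four limit laws. Then the required inequality passes to the limit by the portmanteau theorem. Every ray is a pointwise limit of rays with such endpoints, so bounded convergence gives the general case. ∎

Coordinate projections and coordinatewise non-decreasing maps are deterministic lattice-positive networks. By part 2, a network with vector-valued vertices therefore lies in $\mathcal K_\downarrow$ whenever all its local kernels do.

### 3.2. Characterization and maximality

For $h\in\mathcal D(B)$, let $K^h(x,dy)=h(y)K(x,dy)/Kh(x)$. Statements about $K^h(x,\cdot)$ refer to those $x$ with $Kh(x)>0$.

**Theorem 3.1.** *For a kernel $K$ from $\mathbb R^A$ to $\mathbb R^B$, the following are equivalent.*

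*(i) $K\in\mathcal K_\downarrow(A,B)$.*

*(ii) $KH$ is lattice-positive for every lattice-positive kernel $H$ with input space $\mathbb R^B$.*

*(iii) $KH$ is lattice-positive whenever $H(y,\cdot)=H_1(y,\cdot)\otimes H_2(y,\cdot)$ with $H_1,H_2$ lattice-positive kernels from $\mathbb R^B$ to $\{0,1,2\}$.*

*(iv) For every $h\in\mathcal D(B)$:*

* *(a) each law $K^h(x,\cdot)$ is associated;*
* *(b) $K^h(x,\cdot)\le_{st}K^h(x',\cdot)$ whenever $x\le x'$;*
* *(c) the function $Kh$ is $\mathrm{MTP}_2$.*

*Proof.* For (i)⇒(ii), take $h(y,z)=H(y,L_z)$. The implication (ii)⇒(iii) holds because products of $\mathrm{MTP}_2$ functions are $\mathrm{MTP}_2$.

(iii)⇒(iv). Fix non-decreasing step functions $f,g\ge0$. The inequalities in (a) and (b) for these test functions, and the inequality in (c), are preserved under uniform limits in $h$. By Lemma 3.1, we may therefore assume that $f,g,h$ are functions of one rounding with grid $\Gamma$, and that $h>0$.

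Multiply $h$ on $\Gamma$ by $\exp(\eta\prod_i(M-y_i))$, where $M$ exceeds all grid coordinates and $\eta>0$ is small. This lets us assume also that $h$ is strictly decreasing and satisfies the pairwise inequalities of (F2) strictly. For small $\varepsilon>0$, the functions $\sqrt h\,(1+\varepsilon f)$ and $\sqrt h\,(1+\varepsilon g)$ are then non-increasing and $\mathrm{MTP}_2$ on $\Gamma$.

For a small constant $c>0$, let $H_1(y,\cdot)$ be the law on $\{0,1,2\}$ whose distribution function takes the successive values
$$c\sqrt{h(y)},\qquad c\sqrt{h(y)}\,\bigl(1+\varepsilon f(y)\bigr),\qquad 1 .$$
Each value is $\mathrm{MTP}_2$ in $y$, and the ratio of each value to the preceding one is non-decreasing in $y$. By (F2), $H_1$ is lattice-positive. Define $H_2$ in the same way from $g$. By (iii), the function
$$\Phi(x,z)=K\bigl[h\,(1+\varepsilon f)^{z_1}(1+\varepsilon g)^{z_2}\bigr](x)$$
is $\mathrm{MTP}_2$ on $\mathbb R^A\times\{0,1\}^2$. Comparing $(x,1,0)$ with $(x,0,1)$ gives (a). Comparing $(x,1,0)$ with $(x',0,0)$ for $x\le x'$ gives (b). Setting $z=0$ gives (c).

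(iv)⇒(i). By Lemma 3.1, we may let $h$ be strictly positive and finite-valued on $\mathbb R^B\times\Lambda$. Write $h_z=h(\cdot,z)$. We verify (F2) for $Kh$.

For two coordinates of $x$, use (c). If $z\le z'$, the ratio $h_{z'}/h_z$ is non-decreasing. Hence
$$Kh_{z'}/Kh_z=K^{h_z}(h_{z'}/h_z)$$
is non-decreasing in $x$ by (b). This handles one coordinate of $x$ and one of $z$.

Finally, for any $z,z'$ put $f=h_z/h_{z\wedge z'}$ and $g=h_{z'}/h_{z\wedge z'}$. These functions are non-decreasing, and $h_{z\vee z'}\ge fg\,h_{z\wedge z'}$. Condition (a) for $h_{z\wedge z'}$ now gives $Kh_z\,Kh_{z'}\le Kh_{z\wedge z'}\,Kh_{z\vee z'}$ at each $x$. ∎

For a law on $\{0,1\}^B$, condition (a) is Liggett's downward conditional association. Conditions (a)–(c) correspond to the three facts he verifies for spin flips in [18, Section 5]. Theorem 3.1 shows that they are forced by the composition problem.

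**Corollary 3.1.**

1. *The law $\lambda(dx_A)K(x_A,dx_B)H(x_B,dx_C)$ is $\mathrm{cmMTP}_2(X_C\mid X_A)$ for all $\mathrm{mMTP}_2$ laws $\lambda$ and all lattice-positive $H$ if and only if $K\in\mathcal K_\downarrow$.*
2. *$\mathcal K_\downarrow$ is the largest composition-closed family of lattice-positive kernels that contains the kernels $H$ of Theorem 3.1(iii). In particular, it is maximal.*
3. *In a lattice-positive network with input $x$, the conditional law of $X_B$ given any lower orthant of positive probability is associated and stochastically non-decreasing in $x$.*

*Proof.* Part 1 combines Proposition 2.1 with (i)⇔(ii). For part 2, $\mathcal K_\downarrow$ is such a family by Proposition 3.1, and every member of such a family satisfies (iii). For part 3, apply (iv) to the indicator of the orthant. ∎

### 3.3. Orthant criteria and the output dimension

Let $\mathcal K_O(A,B)$ consist of the lattice-positive kernels that satisfy (a) and (b) for the functions $h=\mathbf 1_{L_t}$. By Theorem 3.1, $\mathcal K_\downarrow\subseteq\mathcal K_O\subseteq\mathcal K_{\mathrm{LTP}_2}$.

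**Theorem 3.2.**

1. *If $|B|=1$, the three classes coincide.*
2. *If $|B|=2$, then $\mathcal K_\downarrow=\mathcal K_O$. A lattice-positive $K$ belongs to this class exactly when $K(x,\cdot\mid L_t)$ is stochastically non-decreasing in $x$ for every $t$.*
3. *$\mathcal K_O\ne\mathcal K_{\mathrm{LTP}_2}$ if $|B|\ge2$ and $|A|\ge1$. Moreover, $\mathcal K_\downarrow\ne\mathcal K_O$ if $|B|\ge3$ and $|A|\ge2$.*

*Proof.* Part 1 follows from Lemma 2.2. Part 3 follows from Examples 3.1 and 3.2 below, after adding unused inputs and constant outputs.

For part 2, note that $K(x,\cdot\mid L_t)$ has an $\mathrm{MTP}_2$ distribution function. A bivariate law of this kind is left tail decreasing and hence associated [8]. So (a) is automatic for orthants, and it remains to show $\mathcal K_O\subseteq\mathcal K_\downarrow$. We adapt the mixture argument of [18, Lemma 4.1].

Say that a family of finite measures $(m_x)$ is *good* if it satisfies (1) for lower orthants and if, for each lower orthant $L$, the normalized restrictions $m_x^L$ are associated and stochastically non-decreasing in $x$ wherever they are defined. Every $K\in\mathcal K_O$ is good, by continuity from below. We claim that if $m$ is good, $c\ge0$ and $S$ is a lower orthant, then $\tilde m_x=(1+c\mathbf 1_S)m_x$ is good.

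Put $S_0=S$ and $S_1=\mathbb R^B$. For lower orthants $L,L'$ and $e,e'\in\{0,1\}$, inequality (1) gives
$$m_x(L\cap S_e)\,m_{x'}(L'\cap S_{e'})\le m_{x\wedge x'}\bigl((L\wedge L')\cap S_{e\wedge e'}\bigr)\,m_{x\vee x'}\bigl((L\vee L')\cap S_{e\vee e'}\bigr).$$
Applying (F1) on $\{0,1\}$ with weights $c$ and $1$ yields (1) for $\tilde m$. Next,
$$\tilde m_x^L=\alpha_x\,m_x^{L\cap S}+(1-\alpha_x)\,m_x^L,\qquad \frac{\alpha_x}{1-\alpha_x}=\frac{c\,m_x(L\cap S)}{m_x(L)},$$
where a term of weight zero is omitted. Association of $m_x^L$ gives $m_x^{L\cap S}\le_{st}m_x^L$. By the law of total covariance, a mixture of two stochastically ordered associated laws is associated. So $\tilde m_x^L$ is associated. By (1), $\alpha_x$ is non-increasing in $x$. Hence, for $x\le x'$,
$$\tilde m_x^L\le_{st}\alpha_{x'}m_x^{L\cap S}+(1-\alpha_{x'})m_x^L\le_{st}\tilde m_{x'}^L .$$
This proves the claim.

Now let $h>0$ be non-increasing and $\mathrm{MTP}_2$ on a two-dimensional grid, and write $\log h(y)=\sum_sc_s\mathbf 1\{y\le s\}$. If neither coordinate of $s$ is maximal, then $c_s$ is a mixed second difference of $\log h$, so $c_s\ge0$. If exactly one coordinate is maximal, then $c_s\ge0$ by monotonicity. The top corner contributes a constant.

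Thus $h\circ\pi$ is a constant times a finite product of factors $1+c\mathbf 1_S$ with $c\ge 0$. By the claim, the family $(h\circ\pi)K(x,\cdot)$ is good. Taking $L=\mathbb R^2$ gives (a)–(c) for $h\circ\pi$, and Lemma 3.1 extends them to all of $\mathcal D(B)$. ∎

**Example 3.1.** Let $K(x,\cdot)$ be the law of two equal fair bits for $x\le0$, and of two independent fair bits for $x>0$. At $00,01,10,11$ the two distribution functions equal $(\frac12,\frac12,\frac12,1)$ and $(\frac14,\frac12,\frac12,1)$. By (F2), $K$ is lattice-positive. The mass of $11$ falls from $\frac12$ to $\frac14$ as $x$ increases, so (b) fails. By Theorem 3.1, $\mathcal K_{\mathrm{LTP}_2}$ is not closed under composition.

**Example 3.2.** Take inputs in $\{0,1\}^2$, extended to $\mathbb R^2$ by rounding, and outputs in $\{0,1\}^3$. Write $|y|=y_1+y_2+y_3$ and let $p>0$ be small. Let $\nu$ give mass $10p$ to each $y\neq0$. Let $\rho$ give mass $14p$, $25p$, $15p$ to each $y$ with $|y|=1,2,3$ respectively. Both laws put their remaining mass at $0$. Set
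$$K(00,\cdot)=\delta_0,\qquad K(10,\cdot)=K(01,\cdot)=\nu,\qquad K(11,\cdot)=\rho .$$
Then $\nu(L_t)=1-p\,u(|t|)$ and $\rho(L_t)=1-p\,r(|t|)$, with the following values.

| $\lvert t\rvert$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $u$ | 70 | 60 | 40 | 0 |
| $r$ | 132 | 118 | 79 | 0 |

Both $u$ and $r$ are strictly concave. Both $u$ and $r-u$ are strictly decreasing. Also $r<2u$ when $|t|<3$. Hence every pairwise inequality of (F2) either holds with exact equality or is strict to first order in $p$. So $K$ is lattice-positive for small $p$.

For $t\in\{0,1\}^3$, every nontrivial upper set of $\{y\in\{0,1\}^3:y\le t\}$ contains $t$ and omits $0$. Under $\nu$ or $\rho$ conditioned on $L_t$, two such sets therefore have probabilities $O(p)$, while their intersection has probability at least $10p$. This gives (a). Condition (b) holds because $\rho(\{y\})>\nu(\{y\})$ for $y\ne0$ and $\rho(L_t)\le\nu(L_t)$. Thus $K\in\mathcal K_O$.

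However, $h(y)=0.9^{\min(|y|,2)}$ is non-increasing and $\mathrm{MTP}_2$, and
$$Kh(00)\,Kh(11)=1-21.3p<(1-10.6p)^2=Kh(10)\,Kh(01).$$
So (c) fails, and $K\notin\mathcal K_\downarrow$.

## 4. Passage times and partition functions

We now apply the results to growth models, first on finite graphs and then in scaling limits.

### 4.1. Finite graphs

Take a directed acyclic graph on $A\,\dot\cup\,B$ whose vertices without parents are exactly those in $A$. Let $\omega_v$, $v\in B$, be independent weights. Given $x\in\mathbb R^A$, put $T_a=x_a$ and $Z_a=e^{x_a}$ for $a\in A$. For $v\in B$ put
$$T_v=\omega_v+\max_{u\in\mathrm{pa}(v)}T_u,\qquad Z_v=e^{\omega_v}\sum_{u\in\mathrm{pa}(v)}Z_u .$$
These are the last passage times and the polymer partition functions with initial data $x$. Let $\gamma_v$, $v\in B$, be standard Gumbel variables, independent of each other and of the weights.

**Theorem 4.1.** *Suppose that each $\omega_v$ has a log-concave distribution function. Then the kernels sending $x$ to the law of $T_B$ and to the law of $(\log Z_v+\gamma_v)_{v\in B}$ both lie in $\mathcal K_\downarrow$. In particular, the functions*
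$$(x,t)\mapsto\mathbb P(T_B\le t),\qquad (x,t)\mapsto\mathbb E\exp\Bigl(-\sum_{v\in B}e^{-t_v}Z_v\Bigr) \tag{6}$$
*are $\mathrm{MTP}_2$, and $T_B$ is associated given any event $\{T_B\le t\}$ of positive probability.*

*Proof.* The passage times form a lattice-positive network by Example 2.1(ii). Their properties follow from Proposition 3.1 and Corollary 3.1.

For the partition functions, we carry an additional convexity property through the induction. By Lemma 3.1, it suffices to treat a strictly positive step function $h(y,z)$ with $z$ in a grid $\Lambda$. For a vertex set $I$, let $\mathcal E(I)$ consist of the functions $g(\zeta,z)$ on $(0,\infty)^I\times\Lambda$ that are bounded above and away from zero, $\mathrm{MTP}_2$, non-increasing in $\zeta$, and log-convex in each $\zeta_i$ separately.

*Step 1: Gumbel noise.* Put $g(\zeta,z)=\mathbb E\,h\bigl((\log\zeta_v+\gamma_v)_{v\in B},z\bigr)$. This function is non-increasing in $\zeta$. It is $\mathrm{MTP}_2$ by Theorem 2.1, since the Gumbel distribution function is log-concave. As a function of $y_v$, $h$ is a non-negative combination of indicators of lower rays, including $\mathbb R$. Since
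$$\mathbb P(\log\zeta_v+\gamma_v\le t)=\exp(-\zeta_ve^{-t}), \tag{7}$$
$g$ is a non-negative combination of exponentials in $\zeta_v$, and so is log-convex in $\zeta_v$. Thus $g\in\mathcal E(A\cup B)$.

*Step 2: multiplication by a weight.* Let $g\in\mathcal E(I\cup\{v\})$ with $v\notin I$, and put $\tilde g(\zeta,s,z)=\mathbb E\,g(\zeta,e^{\omega_v}s,z)$. The bounds and monotonicity are inherited. Log-convexity in each variable follows from Hölder's inequality. Lemma 2.2, applied to the kernel $\log s\mapsto\log s+\omega_v$ and four sections of $g$, shows that $\tilde g$ is $\mathrm{MTP}_2$. Hence $\tilde g\in\mathcal E(I\cup\{v\})$.

*Step 3: summation.* Write $\theta=(\zeta,s)$ and $\ell=\log\tilde g$. For every vector $a\ge0$, the increment $\ell(\theta+a,z)-\ell(\theta,z)$ is non-decreasing in $(\theta,z)$. Indeed, it is a sum of one-coordinate increments. Each of these is non-decreasing in its own coordinate by convexity, and in the others by supermodularity.

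The map $\zeta\mapsto(\zeta,\sum_{u\in\mathrm{pa}(v)}\zeta_u)$ is linear with non-negative coefficients. Therefore the logarithm of
$$g'(\zeta,z)=\tilde g\Bigl(\zeta,\sum_{u\in\mathrm{pa}(v)}\zeta_u,z\Bigr)$$
has the same increment property. This gives the pairwise inequalities of (F2) that involve a coordinate of $\zeta$; those within $z$ are inherited. It also makes $\log g'$ midpoint convex in each $\zeta_i$, and hence convex because it is bounded. Thus $g'\in\mathcal E(I)$.

Start from Step 1 and remove the vertices of $B$ in reverse topological order, using Steps 2 and 3 at each one. The resulting member of $\mathcal E(A)$, evaluated at $\zeta=e^x$, equals $\mathbb E\,h((\log Z_v+\gamma_v)_v,z)$. This function is therefore $\mathrm{MTP}_2$ in $(x,z)$, as required. By (7), the distribution function of this kernel is the second function in (6). ∎

**Remark 4.1.**

(i) For passage times, log-concavity is already necessary on a single edge, by Example 2.1(ii).

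(ii) The Gumbel variables cannot be omitted. With $\omega_v=0$ and two parents, the set $\{x:e^{x_1}+e^{x_2}\le e^t\}$ is not closed under $\vee$.

(iii) The weights need not remain associated after conditioning. Two exponential weights are negatively correlated given an upper bound on their sum.

### 4.2. Scaling limits

Let $\mathcal L(p;q)$ be the directed landscape [6], a random continuous function of space-time points $p,q$ with $p$ strictly earlier than $q$. We use two known limit theorems.

* Let $G$ be the point-to-point passage time on $\mathbb Z^2$ with independent standard exponential weights. There are lattice points $p^{(n)}$ and deterministic numbers $a_n\to\infty$ and $b_n(p)$ such that
$$a_n^{-1}\bigl(G(p^{(n)},q^{(n)})-b_n(q)+b_n(p)\bigr)\Rightarrow\mathcal L(p;q),$$
jointly for any finite set of such pairs [7, Theorem 1.7].
* Consider the $(1+1)$-dimensional polymer started from one point, with Gaussian weights of variance of order $n^{-1/2}$. Under diffusive scaling, and after multiplication by positive constants, its partition functions converge jointly at finitely many space-time points to the solution $\mathcal Z$ of the multiplicative stochastic heat equation with delta initial data [2].

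Let $\mathfrak h_0:\mathbb R\to[-\infty,\infty)$ be upper semicontinuous, not identically $-\infty$, and bounded above by a multiple of $1+|y|$. The KPZ fixed point [19] started from $\mathfrak h_0$ can be realized as $\mathfrak h(q)=\sup_y\{\mathfrak h_0(y)+\mathcal L((y,0);q)\}$; see [21].

**Corollary 4.1.** *Let $q_1,\dots,q_k$ be space-time points with positive times.*

1. *If each of $p_1,\dots,p_m$ is strictly earlier than each $q_j$, then the kernel sending $x\in\mathbb R^m$ to the law of $\bigl(\max_i\{x_i+\mathcal L(p_i;q_j)\}\bigr)_{j\le k}$ lies in $\mathcal K_\downarrow$.*
2. *The vector $(\mathfrak h(q_j))_{j\le k}$ has an $\mathrm{MTP}_2$ distribution function. It is associated given any lower orthant of positive probability.*
3. *The function $\lambda\mapsto\mathbb E\exp\bigl(-\sum_j\lambda_j\mathcal Z(q_j)\bigr)$ is $\mathrm{MTP}_2$ on $[0,\infty)^k$.*

*Proof.* For part 1, take the vertices of a large box in $\mathbb Z^2$ that are reachable from some $p_i^{(n)}$. Give each $p_i^{(n)}$ an additional parent with input $a_nx_i+b_n(p_i)$. By Theorem 4.1 and Proposition 3.1, the kernel sending $x$ to the law of
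$$\Bigl(a_n^{-1}\bigl(T_{q_j^{(n)}}-b_n(q_j)\bigr)\Bigr)_{j\le k}$$
lies in $\mathcal K_\downarrow$. Now use weak closure, Proposition 3.1(3).

For part 2, choose points $y_i$ such that the pairs $(y_i,\mathfrak h_0(y_i))$ are dense in the finite part of the graph of $\mathfrak h_0$. By continuity of $\mathcal L$, the maxima in part 1 with $p_i=(y_i,0)$ and $x_i=\mathfrak h_0(y_i)$ increase to $\mathfrak h(q_j)$ as $m\to\infty$. Apply Proposition 3.1(3) with $A=\varnothing$, and then Theorem 3.1.

For part 3, substitute $\lambda=e^{-t}$ in (6) and let the unused coordinates of $\lambda$ tend to zero. Reversing all coordinates preserves $\mathrm{MTP}_2$, and Laplace transforms converge under weak convergence. ∎

**Example 4.1.** A bivariate distribution function is max-infinitely divisible exactly when it is $\mathrm{MTP}_2$ [15, Chapter 2]. Hence every positive power of a two-point or two-time distribution function of the KPZ fixed point is again a distribution function.

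For $\mathfrak h_0\equiv0$, the process $y\mapsto\mathfrak h(y,1)$ is a rescaled Airy$_1$ process, which is stationary and continuous. Let $P(\ell)$ be the probability that it does not exceed a fixed level on $[0,\ell]$. Apply Corollary 4.1(2) to increasing finite subsets of $[0,\ell]$ and $[\delta,\ell+\delta]$, taken from a common dense sequence. In the limit,
$$P(\ell)^2\le P(\ell-\delta)\,P(\ell+\delta),\qquad 0<\delta<\ell .$$
Since $P$ is monotone, the persistence probability is log-convex in $\ell$.

## 5. Discussion

*Main findings and implications.* For directed models with real-valued vertices, lattice positivity can be checked one vertex at a time. It yields a four-functions inequality for the whole model and rules out explaining away when the evidence consists of upper bounds. For vector-valued vertices the exact requirement is membership in $\mathcal K_\downarrow$. This adds nothing in output dimension one, and adds conditional stochastic monotonicity in dimension two. From dimension three on, the orthant conditions are insufficient. Because the class needs no densities and is weakly closed, it also applies to scaling limits of growth models.

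*Further directions.* We have characterized the kernels that may precede every lattice-positive kernel, but not those that may follow every one. We also do not know which members of $\mathcal K_\downarrow$ are weak limits of projections of lattice-positive networks. Finally, the proof of Theorem 2.1 uses a topological order, and we leave open its extension to fixed points of real-valued networks with feedback.

## References

1. R. Ahlswede and D. E. Daykin. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete* 43 (1978), 183–185.
2. T. Alberts, K. Khanin and J. Quastel. The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.* 42 (2014), 1212–1256.
3. V. Belitsky, P. A. Ferrari, N. Konno and T. M. Liggett. A strong correlation inequality for contact processes and oriented percolation. *Stochastic Process. Appl.* 67 (1997), 213–225.
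4. J. van den Berg, O. Häggström and J. Kahn. Some conditional correlation inequalities for percolation and related processes. *Random Structures Algorithms* 29 (2006), 417–435.
5. J. van den Berg and J. Kahn. A correlation inequality for connection events in percolation. *Ann. Probab.* 29 (2001), 123–126.
6. D. Dauvergne, J. Ortmann and B. Virág. The directed landscape. *Acta Math.* 229 (2022), 201–285.
7. D. Dauvergne and B. Virág. The scaling limit of the longest increasing subsequence. arXiv:2104.08210.
8. J. D. Esary and F. Proschan. Relationships among some concepts of bivariate dependence. *Ann. Math. Statist.* 43 (1972), 651–655.
9. J. D. Esary, F. Proschan and D. W. Walkup. Association of random variables, with applications. *Ann. Math. Statist.* 38 (1967), 1466–1474.
10. S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth and P. Zwiernik. Total positivity in Markov structures. *Ann. Statist.* 45 (2017), 1152–1184.
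11. S. Fuchs and M. Tschimpke. Total positivity of copulas from a Markov kernel perspective. arXiv:2205.01914.
12. S. Fuchs and Y. Wang. An MTP₂ property for conditional distributions. arXiv:2607.24394.
13. N. Gissibl and C. Klüppelberg. Max-linear models on directed acyclic graphs. *Bernoulli* 24 (2018), 2693–2720.
14. K. Joag-Dev, S. Kochar and F. Proschan. A general composition theorem and its applications to certain partial orderings of distributions. *Statist. Probab. Lett.* 22 (1995), 111–119.
15. H. Joe. *Multivariate Models and Dependence Concepts*. Chapman & Hall, 1997.
16. S. Karlin and Y. Rinott. Classes of orderings of measures and related correlation inequalities. I. *J. Multivariate Anal.* 10 (1980), 467–498.
17. J. Keilson and U. Sumita. Uniform stochastic ordering and related inequalities. *Canad. J. Statist.* 10 (1982), 181–198.
18. T. M. Liggett. Conditional association and spin systems. *ALEA* 1 (2006), 1–19. Numbering follows arXiv:math/0507392.
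19. K. Matetski, J. Quastel and D. Remenik. The KPZ fixed point. *Acta Math.* 227 (2021), 115–203.
20. A. Müller and D. Stoyan. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.
21. M. Nica, J. Quastel and D. Remenik. One-sided reflected Brownian motions and the KPZ fixed point. *Forum Math. Sigma* 8 (2020), e63.
22. P. Pramanik. Lattice-based characterizations and inference for multivariate dependence. arXiv:2610.14318.
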